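\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks[4]

\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hM}{\hat{\mathcal{M}}}
\newcommand{\var}{\mathrm{var}}

\title{Distributed Feature Screening via Pearson Partial Correlation:\\ The Exact Range for the Number of Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many machines can be used when ultrahigh-dimensional features are screened by averaging local partial correlations, with or without a jackknife correction. Let the sample size be $N$, the signal be of order $N^{-\tau}$, the logarithm of the dimension be of order $N^{v_1}$, and the number of machines be of order $N^{v_2}$. For sub-Gaussian data, Pang and Xia proved sure screening when $2\tau<1-v_1-v_2$. Firstly, we replace the local sample size in their exponential bounds by the full sample size. Secondly, under only $2r>2$ moments and with any fixed number of conditional variables, we show that the same methods recover the important features when
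\[
2\tau<\min\{1-v_1,\ 2\beta(1-v_2),\ (1-v_1)(1-1/r)+(v_2-v_1)_+\},
\]
and can fail at every threshold when the inequality is reversed. Here $\beta=\min(r-1,1)$ for the simple average and $\beta=\min(r-1,2)$ for the jackknife. For finite $r$ a bound on the number of important features is used, and is shown to be necessary up to a logarithm in the exponent. Thus heavy tails call for a minimum, as well as a maximum, number of machines. Finally, with a suitable number of machines both methods attain the minimax signal rate, and with more than four moments they attain its exact constant. A data-driven threshold with finite-sample FDR control is also given.
\end{abstract}

\section{Introduction}

Data sets with a very large sample size $N$ and a very large number $p$ of features are commonly stored on $K$ machines, each holding $n=N/K$ observations. Their analysis often begins by discarding the features that are unrelated to the response. One then needs to know for which $K$ this step loses nothing.

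\citet{FL} introduced screening by Pearson correlation, together with the sure screening property: all important features are retained with probability tending to one. \citet{BKM} selected variables by partial correlations, and \citet{BFV} studied screening given a set of conditional variables. For massive data, \citet{LLXX} estimated the components of a correlation measure on each machine and aggregated them. \citet{ZPWW} combined subsampling with a jackknife correction. \citet{Qin} developed a federated method for classification that needs no moments of the features, using a different utility.

The closest work is that of \citet{PX}, who proposed three distributed methods based on Pearson partial correlation. SAPS averages the local partial correlations, JDPS averages their jackknife corrected versions, and ACPS aggregates the local moments. For sub-Gaussian data and one conditional variable, their Theorem 1 bounds the probability of a uniform error $\epsilon$ for SAPS and JDPS by terms of the form $pKC(1-\epsilon^2/C)^n$. With $\log p\asymp N^{v_1}$, $K\asymp N^{v_2}$ and signals of order $N^{-\tau}$, their Theorems 2--4 give sure screening, a bound on the model size and ranking consistency when
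\begin{equation}\label{old}
\tau<(1-v_1-v_2)/2 .
\end{equation}
This is the range that a single machine achieves on its own $n$ observations. For ACPS they obtain $\tau<(1-v_1)/2$.

Several results in estimation suggest that more is true. Averaging reduces the variance of local estimators and leaves their bias unchanged \citep{ZDW}. For one smooth function of a sub-Gaussian mean, \citet{WZW} derived asymptotic expansions in which the subsample bias is of order $n^{-1}$, and of order $n^{-2}$ after jackknifing. For heavy-tailed data, \citet{Cat} estimated a mean with the Gaussian constant, and \citet{MS} aggregated local estimators by a median. \citet{ABFL} used robust entrywise covariance estimators to obtain sub-Gaussian rates under four moments, and slower rates under fewer. \citet{MN} showed that averaging self-normalized block statistics gives a robust and efficient estimator of a mean. Their idea also underlies our results for heavy tails. These papers do not determine the screening range of SAPS or JDPS.

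In this paper, we find that range for every moment order. The methods are left unchanged. For sub-Gaussian data, \eqref{old} is replaced by
\[
\tau<\min\{(1-v_1)/2,\ 1-v_2\}\ \text{ for SAPS},\qquad
\tau<\min\{(1-v_1)/2,\ 2(1-v_2)\}\ \text{ for JDPS}.
\]
Under finitely many moments a third constraint appears, which becomes weaker as $K$ grows. Each constraint is shown to be necessary. At the best $K$, the range equals that of the best centralized procedure, and with more than four moments even the constant in the signal threshold is optimal. In contrast, ACPS misses the optimal rate under every finite moment condition. The proofs rest on deterministic leave-one-out inequalities. One of them shows that the jackknife correction of a partial correlation is bounded by a constant for every data set.

Section 2 describes the model and the methods. Section 3 gives the error bounds and the exact screening range. Section 4 compares the methods with arbitrary procedures, and Section 5 treats the false discovery rate (FDR). Section 6 concludes, and the Appendix contains all proofs.

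\section{Distributed Feature Screening Based on Partial Correlation}

\subsection{Model and Notations}

We observe $N$ independent copies of $(Y,\mathbf X,Z)$, with response $Y$, features $\mathbf X=(X_1,\ldots,X_p)^T$ and conditional variables $Z\in R^q$. The dimension $q\geq1$ is fixed, the distribution may depend on $N$, and the dependence among the features is arbitrary. Put
\[
V=\big(1,\ \{\mathrm{cov}(Z)^{-1/2}(Z-EZ)\}^T\big)^T .
\]
Let $e$ and $u_j$ be the residuals of the population linear regressions of $Y$ and $X_j$ on $V$, scaled to have variance one. We assume that $\mathrm{cov}(Z)$ is nonsingular and that the residuals are nondegenerate. Define
\[
W_j=(V^T,e,u_j)^T,\qquad \rho_j=E(eu_j),\qquad \omega_j=|\rho_j|,\qquad \M=\{j:\omega_j>0\}.
\]
Thus $\rho_j$ is the partial correlation of $Y$ and $X_j$ given $Z$, and $\M$ is the set of important features. The sample partial correlation is the cosine of the angle between the least squares residual vectors of $Y$ and $X_j$ on $(1,Z)$. It is set to zero if either vector vanishes. Its value does not change if it is computed from the observations of $W_j$.

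\subsection{Distributed Feature Screening Methods}

The sample is divided into $K$ blocks of size $n\geq2$. Let $\hat\rho_{k,j}$ be the sample partial correlation in block $k$, and let $\hat\rho_{k,j,-i}$ be its value without the $i$th observation of that block. The local statistics of \citet{PX} are
\[
T_{k,j}=\hat\rho_{k,j}\quad\text{(SAPS)},\qquad
T_{k,j}=\hat\rho_{k,j}-\frac{n-1}{n}\sum_{i=1}^n(\hat\rho_{k,j,-i}-\hat\rho_{k,j})\quad\text{(JDPS)}.
\]
For either method and a threshold $\gamma$, we write
\[
\bar T_j=\frac1K\sum_{k=1}^KT_{k,j},\qquad \hat\omega_j=|\bar T_j|,\qquad \hM=\{j:\hat\omega_j\geq\gamma\}.
\]
Averaging the local moments reproduces the full-sample moments. Hence ACPS, on any number of machines, is SAPS with $K=1$, and is covered by that case below.

The blocks need not be the physical machines. A large machine can split its data, and small machines can send their moments, as in ACPS, to be pooled into blocks. So $K$ can also be regarded as a tuning parameter.

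\section{Theoretical Property}

The following conditions are used.

\begin{condition}\label{c1}
There are constants $r\in(1,\infty]$ and $B$ such that, for all $j$, $E\|W_j\|^{2r}\leq B$ if $r<\infty$, and $E\exp(\|W_j\|^2/B)\leq2$ if $r=\infty$.
\end{condition}

\begin{condition}\label{c2}
The set $\M$ is nonempty, and $\min_{j\in\M}\omega_j\geq2cN^{-\tau}$ for constants $c>0$ and $\tau\in(0,1/2)$.
\end{condition}

\begin{condition}\label{c3}
$\log p\asymp N^{v_1}$ and $K\asymp N^{v_2}$ for constants $v_1\in(0,1)$ and $v_2\in[0,1)$.
\end{condition}

Condition \ref{c1} with $r=\infty$ follows from Conditions 1 and 2 of \citet{PX}, when the latter is read uniformly in $j$, as their uniform constants require. Condition \ref{c2} is their signal condition. Throughout,
\[
r_2=\min(r,2),\qquad \beta=\min(r-1,\beta_0),\qquad
\beta_0=\begin{cases}1&\text{for SAPS},\\2&\text{for JDPS}.\end{cases}
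\]
The symbols $C$ and $c'$ denote positive constants that depend only on $(r,B,q)$ and may change from line to line. In the lower bounds, $B\geq B_0$ for a sufficiently large constant $B_0=B_0(r,q)$.

\begin{proposition}\label{pro}
For every data set, $|T_{k,j}|\leq2q+7$. Under Condition \ref{c1}, there is a constant $C_1=C_1(r,B,q)$ such that
\[
|ET_{k,j}-\rho_j|\leq C_1n^{-\beta},\qquad E(T_{k,j}-\rho_j)^2\leq C_1n^{1-r_2},\qquad
E|\bar T_j-E\bar T_j|^{r_2}\leq C_1N^{1-r_2}.
\]
\end{proposition}

The first assertion holds although the jackknife correction is a sum of $n$ differences. It allows us to average over all blocks, including those with an almost singular sample covariance. No union bound over the machines is then needed.

\begin{theorem}\label{t1}
Under Condition \ref{c1}, for all $n\geq2$, $K\geq1$ and $\epsilon>0$,
\[
P\Big(\max_{1\leq j\leq p}|\hat\omega_j-\omega_j|>Cn^{-\beta}+\epsilon\Big)\leq
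\begin{cases}
2p\exp(-c'N\epsilon^2),& r=\infty,\\
2p\exp\{-c'\min(N\epsilon^2,K\epsilon)\},& r<\infty.
\end{cases}
\]
\end{theorem}

For $r=\infty$, the exponent is larger by a factor of order $K$ than that in Theorem 1 of \citet{PX}. The bias term costs nothing in this comparison, since their bound is informative only when $\epsilon$ is at least of order $n^{-1/2}$. For $r<\infty$, a finer bound holds when $\omega_j$ is small. Define
\[
H(L)=\Big(\frac LN\Big)^{(1-1/r)/2}\min\Big(1,\frac LK\Big)^{1/2},\qquad
\hat B=\frac1N\sum_{i=1}^N(\|V_i\|^2+e_i^2)^r .
\]
The variable $\hat B$ does not depend on $j$, and it satisfies $\hat B\geq1$ and $E\hat B\leq B$.

\begin{theorem}\label{t2}
Under Condition \ref{c1} with $r<\infty$, for each $j$ and $L\geq1$, with probability at least $1-5e^{-L}$,
\[
|\hat\omega_j-\omega_j|\leq C\Big\{n^{-\beta}+\sqrt{L/N}+\hat B^{1/(2r)}H(L)+\omega_jL/K\Big\}.
\]
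\end{theorem}

The term $H(L)$ accounts for outliers of a feature that coincide with large values of the response. The last term accounts for outliers that shrink a true correlation. With $L\asymp\log p$, the first three terms lead to the exponent $\tau^*=\min(\tau_1,\tau_2,\tau_3)$, where
\[
\tau_1=\frac{1-v_1}2,\qquad \tau_2=\beta(1-v_2),\qquad
\tau_3=\frac{(1-v_1)(1-1/r)+(v_2-v_1)_+}{2}.
\]
Our main result states that this exponent is exact.

\begin{theorem}[Exact Sure Screening Range]\label{t3}
Assume Condition \ref{c3} and let $\gamma=cN^{-\tau}$, where $c>0$ and $\tau\in(0,1/2)$.

(a) Let $\tau<\tau^*$ and assume Conditions \ref{c1} and \ref{c2}. If $r<\infty$, assume also that $\log|\M|=o(K)$ when $v_2>0$, and that $|\M|=O(1)$ when $v_2=0$. Then $P(\hM=\M)\to1$.

(b) Let $\tau>\tau^*$ and $B\geq B_0$. There are distributions satisfying Conditions \ref{c1} and \ref{c2}, with $\M=\{j_0\}$, such that
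\[
P\big(\#\{j\notin\M:\hat\omega_j\geq\hat\omega_{j_0}\}\geq\sqrt p\big)\to1 .
\]

(c) Let $r<\infty$ and $B\geq B_0$, and let the integer $s\leq p$ satisfy $\log s\geq13rK\log N$. There are distributions satisfying Condition \ref{c1}, with $|\M|=s$ and $\min_{j\in\M}\omega_j\geq1/3$ for large $N$, such that $P(\M\subseteq\hM)\to0$.
\end{theorem}

Part (a) contains sure screening, control of the model size and ranking consistency. For $r=\infty$ its range is strictly larger than \eqref{old} whenever $v_2>0$. By part (b), beyond $\tau^*$ any threshold that retains the important feature also retains exponentially many unimportant ones. Part (c) shows that the restriction on $\log|\M|$ in (a) is needed up to a factor $\log N$. This restriction holds automatically when $v_2>v_1$. Table \ref{tab} gives an example.

\begin{table}[htbp]
\centering
\caption{Values of $v_2$ for which screening succeeds when $\tau=1/4$ and $v_1=0.4$. The ranges from Theorem \ref{t3} are exact apart from their endpoints.}\label{tab}
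\begin{tabular}{llccc}
\hline
Result & Tails & SAPS & JDPS & ACPS\\ \hline
\citet{PX} & sub-Gaussian & $[0,0.1)$ & $[0,0.1)$ & all\\
Theorem \ref{t3} & sub-Gaussian & $[0,0.75)$ & $[0,0.875)$ & all\\
Theorem \ref{t3} & six moments & $(0.5,0.75)$ & $(0.5,0.875)$ & none\\
Theorem \ref{t3} & four moments & $(0.6,0.75)$ & $(0.6,0.75)$ & none\\ \hline
\end{tabular}
\end{table}

\section{Optimal Choice of the Number of Machines}

\subsection{Optimal Rate}

Put $a=1-v_1$ and $m=1-v_2$, so that
\begin{equation}\label{tau3}
\tau_3=a\{1-1/(2r)\}-\min(a,m)/2 .
\end{equation}
We claim that
\begin{equation}\label{best}
\max_{v_2}\tau^*=(1-v_1)(1-1/r_2).
\end{equation}
Substitution shows that $m=a/r_2$ gives this value. For $r\geq2$ it equals $\tau_1$ and cannot be exceeded. For $r<2$ it bounds $\tau_2$ when $m\leq a/r$, and bounds $\tau_3$ when $m>a/r$.

In finite samples, Theorem \ref{t1} with $n\asymp(N/\log p)^{1/r_2}$ gives a uniform error of order $(\log p/N)^{1-1/r_2}$ with probability at least $1-2/p$. A standard likelihood ratio argument shows that no procedure can screen at a smaller order of signal.

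\begin{theorem}\label{t4}
Let $B\geq B_0$ and $0<\log p\leq N$. For any rule $\check\M$ that is based on the full sample and selects at most $2\sqrt p$ features, there is a distribution satisfying Condition \ref{c1}, with $\M=\{j_0\}$, such that
\[
\omega_{j_0}\geq\frac12\Big(\frac{\log p}{4N}\Big)^{1-1/r_2},\qquad P(\M\subseteq\check\M)\leq\sqrt2\,p^{-1/8}.
\]
\end{theorem}

Thus SAPS and JDPS are rate optimal for every $r>1$. For ACPS, $\tau^*=(1-v_1)(1-1/r)/2$, which is smaller than \eqref{best} for every finite $r$.

\subsection{Optimal Constant}

When $r>2$, a whole interval of block sizes is rate optimal. Inside it, the constant is optimal too. We write $x\ll y$ for $x=o(y)$.

\begin{theorem}\label{t5}
Fix $r\in(2,\infty)$, $\sigma>0$ and $\delta\in(0,1)$. Suppose that $p\to\infty$ and $\eta=\log p/N\to0$. Consider distributions that satisfy Condition \ref{c1}, $\log|\M|=o(\log p)$, and $E(e^2u_j^2)\leq\sigma^2$ for all $j\notin\M$.

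(a) Suppose that $\eta^{-1/(2\beta)}\ll n\ll\eta^{-(1-1/r)}$ and $\gamma=(1+\delta)\sigma\sqrt{2\eta}$. If $\min_{j\in\M}\omega_j\geq(1+2\delta)\sigma\sqrt{2\eta}$, then $P(\hM=\M)\to1$.

(b) Suppose that $\sigma\geq1$ and that $B$ is large enough in terms of $(r,q,\sigma)$. For any rule $\check\M$ based on the full sample, there are such distributions with $\min_{j\in\M}\omega_j=(1-\delta)\sigma\sqrt{2\eta}$ and $P(\check\M=\M)\to0$.
\end{theorem}

The interval for $n$ is nonempty because $1/(2\beta)\leq1/2<1-1/r$. If the residuals of the unimportant features are independent of $e$, then one can take $\sigma=1$. The Gaussian boundary $\sqrt{2\log p/N}$ is then reached for every $\log p=o(N)$, without truncating the data.

\section{Distributed Feature Screening Based on FDR Control}

The knockoff argument of \citet{PX} uses the conditional independence of $(Y,Z)$ and an unimportant feature given the other features. This does not follow from $\omega_j=0$. Proposition \ref{pro} yields a threshold for the null hypothesis $\omega_j=0$ itself, through the empirical Bernstein inequality of \citet{MP}.

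Let $K\geq2$, $\alpha\in(0,1)$ and $L=\log(4p/\alpha)$. Put $\hat s_j^2=(K-1)^{-1}\sum_k(T_{k,j}-\bar T_j)^2$. Given a bias allowance $b>0$, define
\[
\hM_\alpha=\Big\{j:\hat\omega_j>b+\hat s_j\sqrt{\frac{2L}K}+\frac{14(2q+7)L}{3(K-1)}\Big\}.
\]

\begin{theorem}\label{t6}
Under Condition \ref{c1}, if $b\geq C_1n^{-\beta}$, then
\[
FDR=E\bigg[\frac{|\hM_\alpha\setminus\M|}{|\hM_\alpha|\vee1}\bigg]\leq P(\hM_\alpha\not\subseteq\M)\leq\alpha .
\]
If also $\min_{j\in\M}\omega_j\geq C(b+\sqrt{L/N}+L/K)$, then $P(\M\subseteq\hM_\alpha)\geq1-\alpha^2/p$.
\end{theorem}

For JDPS with $r>2$, the choice $b=1/n$ is valid once $n$ exceeds a constant depending on $(r,B,q)$. The rule then contains no unknown quantity, and $n\asymp\sqrt{N/L}$ gives sure screening at the rate $\sqrt{L/N}$. The restriction $\alpha\geq1/|\M|$ of the knockoff method does not arise. The rule controls the familywise error, so it is conservative for the FDR.

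\section{Concluding Remarks}

We have found the critical signal exponent of distributed partial correlation screening as a function of the dimension, the number of machines and the number of moments. Too many machines cause bias. Under heavy tails, too few machines allow a small number of outliers to create spurious correlations. Between these limits, plain averaging is minimax optimal. Two questions are left open. First, Theorem \ref{t3} does not cover $\tau=\tau^*$, and Theorem \ref{t5} identifies the critical constant only inside the optimal interval. Second, our constants depend on $q$, and the exact range for a growing number of conditional variables is not determined here.

\section*{Appendix: Proofs of Theorems}

We omit the subscripts $j$ and $k$ when possible, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Two standard facts are used. For independent and identically distributed centered vectors $U_i$ of fixed dimension,
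\begin{equation}\label{mom}
E\Big\|\frac1n\sum_{i=1}^nU_i\Big\|^s\leq Cn^{-\min(s-1,s/2)}E\|U_1\|^s,\qquad 1\leq s\leq8 .
\end{equation}
This is the inequality of \citet{vBE} for $s\leq2$, and follows from the Marcinkiewicz--Zygmund inequality for $s\geq2$. For a sum $\Theta$ of independent variables in $[0,1]$, the bound $Ee^{\Theta}\leq e^{2E\Theta}$ gives
\begin{equation}\label{bin}
P(\Theta>2E\Theta+x)\leq e^{-x}.
\end{equation}

For a positive semidefinite matrix $G$ of order $q+3$, define its $2\times2$ Schur complement $A(G)$ by
\[
x^TA(G)x=\min_{b\in R^{q+1}}(b^T,x^T)G(b^T,x^T)^T .
\]
The map $A$ is monotone and positively homogeneous. Let $g(G)=A_{12}/\sqrt{A_{11}A_{22}}$, with $g(G)=0$ if the denominator vanishes. For arbitrary rows $w_i=(V_i^T,e_i,u_i)^T$, the matrix $A(\sum_iw_iw_i^T)$ is the Gram matrix of the two residual vectors, so $\hat\rho=g(\sum_iw_iw_i^T)$. The first lemma is deterministic and allows zero rows.

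\begin{lemma}\label{l1}
(a) $\sum_i|\hat\rho_{-i}-\hat\rho|\leq2(q+3)$.

(b) Suppose that $\sum_lV_lV_l^T$ is invertible and that $h_i=V_i^T(\sum_lV_lV_l^T)^{-1}V_i\leq h\leq1/2$ for all $i$. Suppose also that both residual vectors are nonzero, and let $\hat e,\hat u$ be their versions of unit length. Then there are $c_i\geq0$ with
\[
\Big|\sum_i(\hat\rho_{-i}-\hat\rho)-\sum_ic_i\hat\rho_{-i}+\hat\rho\Big|\leq2h,\qquad
\sum_ic_i\leq\frac{3/2+\max_i\hat e_i^2}{1-h}\leq5 .
\]

(c) Let $A^I$, $\hat\rho_I$ and $b_I$ be the Schur complement, the partial correlation and a least squares coefficient of $e$ on $V$, all computed from a subset $I$ of the rows. If $A^I_{11}A^I_{22}>0$, then
\[
|\hat\rho|\leq|\hat\rho_I|+\Big\{\sum_{i\notin I}(e_i-b_I^TV_i)^2\big/A^I_{11}\Big\}^{1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l1}]
Write $G=\sum_iw_iw_i^T$, $A=A(G)$ and $A'=A(G-w_iw_i^T)$.

(a) The numbers $\bar h_i=w_i^TG^+w_i$ lie in $[0,1]$, and their sum is $\mathrm{rank}(G)\leq q+3$. It suffices to show that $|\hat\rho_{-i}-\hat\rho|\leq2\bar h_i$, which is trivial if $\bar h_i=1$. Since $w_iw_i^T\preceq\bar h_iG$, we have $(1-\bar h_i)A\preceq A'\preceq A$. If $A_{11}A_{22}=0$, both correlations vanish. Otherwise rescale so that $A_{11}=A_{22}=1$. Then
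\begin{equation}\label{loo}
\hat\rho_{-i}-\hat\rho=c_i\hat\rho_{-i}-(A-A')_{12},\qquad c_i=1-\sqrt{A'_{11}A'_{22}} .
\end{equation}
The matrix $A-A'$ is positive semidefinite, with diagonal entries at most $\bar h_i$. Hence both $c_i$ and $|(A-A')_{12}|$ are at most $\bar h_i$.

(b) Rescale in the same way. The deletion formula of least squares gives $A-A'=(x_i,z_i)^T(x_i,z_i)$, where $(x_i,z_i)=(\hat e_i,\hat u_i)/\sqrt{1-h_i}$. We have
\[
\Big|\sum_ix_iz_i-\hat\rho\Big|\leq\sum_i|\hat e_i\hat u_i|\frac{h_i}{1-h_i}\leq2h ,
\]
so the first claim follows by summing \eqref{loo}. Since $1-\sqrt{1-t}\leq(t+t^2)/2\leq t$ on $[0,1]$,
\[
c_i\leq\Big(1-\sqrt{1-x_i^2}\Big)+\Big(1-\sqrt{1-z_i^2}\Big)\leq x_i^2(1/2+\hat e_i^2)+z_i^2 .
\]
Summation gives the second claim.

(c) Put $f_i=e_i-b_I^TV_i$, and let $\tilde u$ be the residual vector of $u$ from all rows. Then $A_{12}=\sum_if_i\tilde u_i$. Since $\sum_{i\in I}f_iV_i=0$, we have $\sum_{i\in I}f_i\tilde u_i=A^I_{12}$. Thus $|A_{12}|\leq|A^I_{12}|+(A_{22}\sum_{i\notin I}f_i^2)^{1/2}$. Divide by $\sqrt{A_{11}A_{22}}$ and use $A\succeq A^I$.
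\end{proof}

We next set up a truncation, which is used only in the proofs. The matrix $\Sigma=EWW^T$ is the identity, except for two off-diagonal entries equal to $\rho$. Let $c_0=1/20$, and let $\mathcal U$ be the ball of symmetric matrices with center $\Sigma$ and radius $4c_0$. On $\mathcal U$, the leading block of order $q+1$ has all eigenvalues at least $1/2$, the Schur complement has diagonal entries at least $1/2$, and the regression coefficients have norm at most one. Hence the Schur complement formula defines $g$ as a smooth function on $\mathcal U$. Its derivatives of each fixed order are bounded uniformly in $\rho\in[-1,1]$.

For $y\leq\infty$, put $w_i=W_iI(\|W_i\|^2\leq y)$ and $\Sigma'=Ew_iw_i^T$. For finite $r$,
\begin{equation}\label{trunc}
P(w_i\neq W_i)\leq By^{-r},\qquad \|\Sigma'-\Sigma\|\leq By^{1-r}.
\end{equation}
Condition \ref{c1} implies the same condition for every smaller $r$, with a new $B$. So there is a constant $y_0$ such that $\|\Sigma'-\Sigma\|\leq c_0$ for $y\geq y_0$, and we consider only such $y$. Let $\rho'=g(\Sigma')$, and let $T'$ be the local statistic computed from $w_1,\ldots,w_n$. For $y=\infty$ these are $\rho$ and $T$. Define
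\[
M_i=w_iw_i^T-\Sigma',\quad D=\frac1n\sum_iM_i,\quad M^*=\frac1n\max_i\|M_i\|,\quad
\Gamma=\|D\|+M^*,\quad \delta_i=\frac{D-M_i}{n-1}.
\]
The partial correlation of the truncated block is $g(\Sigma'+D)$, and its leave-one-out values are $g(\Sigma'+D+\delta_i)$. Moreover, $\sum_i\delta_i=0$ and $\|\delta_i\|\leq4M^*$.

\begin{lemma}\label{l2}
(a) We have
\[
|T'-\rho'-\dot g(\Sigma')[D]|\leq C\{\min(\|D\|,\|D\|^2)+M^*\},
\]
and $M^*$ can be omitted for SAPS. In particular, $|T'-\rho'|\leq C\min(1,\Gamma)$.

(b) $|ET'-\rho'|\leq Cn^{-\beta}$, uniformly in $y\in[y_0,\infty]$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l2}]
(a) By Lemma \ref{l1}(a), the left side is at most $C(1+\|D\|)$. This suffices if $\|D\|>c_0$, and for JDPS it also suffices if $M^*>c_0/2$. If $\|D\|\leq c_0$, Taylor's formula proves the claim for SAPS. If in addition $M^*\leq c_0/2$, all the matrices $\Sigma'+D+\delta_i$ lie in $\mathcal U$. Since $\sum_i\delta_i=0$, the jackknife correction is then bounded by
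\[
C\sum_i\|\delta_i\|^2\leq CM^*\frac1n\sum_i\|M_i\|\leq CM^*\{\mathrm{tr}(\Sigma'+D)+\|\Sigma'\|\}\leq CM^* .
\]

(b) For SAPS, use $ED=0$, $\min(\|D\|,\|D\|^2)\leq\|D\|^{r_2}$ and \eqref{mom}.

For JDPS, we may assume that $r\leq3$, so that $\beta=r-1$, and that $n$ is large. If $y>c_0n/4$, lower it to $c_0n/4$. By \eqref{trunc} and the boundedness of $T'$, this changes $\rho'$ and $ET'$ by at most $Cn^{1-r}$. We then have $M^*\leq c_0/2$ and $E\|M_1\|^s\leq Cn^{(s-r)_+}$ for $s=2,3,4$.

For a function $f$, write $\mathcal Jf=f(D)-\frac{n-1}n\sum_i\{f(D+\delta_i)-f(D)\}$. Let $F=\rho'+Q_1+Q_2+Q_3$ be the cubic Taylor polynomial of $g(\Sigma'+\cdot)$, with $Q_s$ homogeneous of degree $s$. At the mean of $l$ copies of $M_1$, its expectation is exactly $\rho'+EQ_2(M_1)/l+EQ_3(M_1)/l^2$. Taking $l=n$ and $l=n-1$ gives
\begin{equation}\label{cubic}
|E\mathcal JF-\rho'|=\frac{|EQ_3(M_1)|}{n(n-1)}\leq Cn^{1-r}.
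\end{equation}
Put $U=\sum_i\|\delta_i\|^2\leq4n^{-2}\sum_i\|M_i\|^2$. We claim that
\begin{equation}\label{rem}
|T'-\mathcal JF|\leq C(\|D\|^4+U^2).
\end{equation}
For $\|x\|\leq3c_0$, the Taylor remainder is $O(\|x\|^4)$ and its Hessian is $O(\|x\|^2)$. So if $\|D\|\leq c_0$, the left side of \eqref{rem} is at most $C\|D\|^4+C\sum_i(\|D\|^2+\|\delta_i\|^2)\|\delta_i\|^2$, as required. If $\|D\|>c_0$, then
\[
|T'|+|\mathcal JF|\leq C(1+\|D\|^3)+C(1+\|D\|)U\leq C(\|D\|^4+\|D\|^2U),
\]
which again gives \eqref{rem}. Expanding the powers and using independence,
\[
E(\|D\|^4+U^2)\leq C\{n^{-3}E\|M_1\|^4+n^{-2}(E\|M_1\|^2)^2\}\leq C(n^{1-r}+n^{2-2r_2})\leq Cn^{1-r}.
\]
Together with \eqref{cubic} and \eqref{rem}, this proves (b).
\end{proof}

\begin{lemma}\label{l3}
Let $\phi(x)=e^x-1-x$, and suppose that $E\phi(t\|M_1\|)\leq\nu t^2$ for $0\leq t\leq1/z$. Let $\chi$ be a function of one block with $|\chi|\leq C\Gamma$, and let $\bar\chi$ be its average over the $K$ blocks.

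(a) For $L>0$, with probability at least $1-2e^{-L}$, $|\bar\chi-E\chi|\leq C(\sqrt{\nu L/N}+zL/N)$.

(b) Suppose that $\nu=O(1)$, $L/K\to0$, $z^2L/N\to0$, and $n\,\var(\chi)\leq\varsigma^2$ for a fixed $\varsigma>0$. Then the bound in (a) can be replaced by $\{\varsigma+o(1)\}\sqrt{2L/N}$, uniformly over such $\chi$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l3}]
Put $d=q+3$. Then $\Gamma\leq2\max(d\max_{l,l'}|D_{ll'}|,M^*)$. Since $\phi$ is nonnegative, and increasing on $[0,\infty)$, for $\theta\geq0$ we have
\[
\phi(\theta\Gamma)\leq\sum_{l,l'}\{\phi(2d\theta D_{ll'})+\phi(-2d\theta D_{ll'})\}+\sum_i\phi(2\theta\|M_i\|/n).
\]
Let $\theta\leq n/(2dz)$. By independence and $\phi(x)\leq\phi(|x|)$,
\[
E\phi(\pm2d\theta D_{ll'})=Ee^{\pm2d\theta D_{ll'}}-1\leq e^{4d^2\nu\theta^2/n}-1 .
\]
The sum over $i$ has mean at most $4\nu\theta^2/n$. As $e^x-1$ is superadditive on $[0,\infty)$, we obtain $E\phi(\theta\Gamma)\leq e^{C\nu\theta^2/n}-1$. By convexity,
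\begin{equation}\label{mgf}
E\phi(\theta|\chi-E\chi|)\leq E\phi(2\theta|\chi|)\leq e^{C\nu\theta^2/n}-1,\qquad0\leq\theta\leq c'n/z .
\end{equation}
Let $\psi(\theta)=\max_\pm\log Ee^{\pm\theta(\chi-E\chi)}$. Chernoff's bound gives, with probability at least $1-2e^{-L}$,
\begin{equation}\label{chern}
|\bar\chi-E\chi|\leq L/(K\theta)+\psi(\theta)/\theta .
\end{equation}
By \eqref{mgf}, $\psi(\theta)\leq C\nu\theta^2/n$. The choice $\theta=n\min\{\sqrt{L/(N\nu)},c'/z\}$ proves (a).

For (b), take $\theta=n\sqrt{2L/N}/\varsigma$. Choose $a_N\to\infty$ so slowly that $a_N^2\theta^2/n\to0$ and $a_N\theta z/n\to0$. Comparing power series gives $e^x\leq1+x+x^2/2+a_N^{-3}\phi(a_N|x|)$ when $a_N\geq1$. Applying \eqref{mgf} at $a_N\theta$, we get $\psi(\theta)\leq\{\varsigma^2+O(a_N^{-1})\}\theta^2/(2n)$. Now use \eqref{chern}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro}]
Lemma \ref{l1}(a) gives $|T|\leq1+2(q+3)$, and Lemma \ref{l2}(b) with $y=\infty$ gives the bias bound. By \eqref{mom} and $(M^*)^{r_2}\leq n^{-r_2}\sum_i\|M_i\|^{r_2}$, we have $E\Gamma^{r_2}\leq Cn^{1-r_2}$. Hence Lemma \ref{l2}(a) bounds both $E(T-\rho)^2$ and $E|T-\rho|^{r_2}$ by $Cn^{1-r_2}$. Applying \eqref{mom} to the $K$ blocks proves the last assertion.
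\end{proof}

In particular, for a single feature,
\begin{equation}\label{single}
\bar T-\rho=O_P(n^{-\beta}+N^{-(1-1/r_2)}).
\end{equation}

\begin{proof}[Proof of Theorem \ref{t1}]
Note that $|\hat\omega-\omega|\leq|\bar T-\rho|$. Let $r=\infty$ and $y=\infty$. Then the hypothesis of Lemma \ref{l3} holds with constants $\nu$ and $z$. Apply part (a) to $\chi=T-\rho$. With probability at least $1-2e^{-L}$, we obtain $|\bar T-\rho|\leq C(n^{-\beta}+\sqrt{L/N})$ for $L\leq N$. For $L>N$ this holds by boundedness.

Let $r<\infty$. We have
\begin{equation}\label{amgm}
\sqrt{n^{1-r_2}L/K}\leq n^{-\beta}+\sqrt{L/N}+L/K ,
\end{equation}
because the left side equals $\sqrt{L/N}$ if $r\geq2$, and equals $\sqrt{n^{-\beta}L/K}$ if $r<2$. Proposition \ref{pro} and Bernstein's inequality therefore give, with probability at least $1-2e^{-L}$,
\begin{equation}\label{bern}
|\bar T-\rho|\leq C(n^{-\beta}+\sqrt{L/N}+L/K).
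\end{equation}
Take $L=c'N\epsilon^2$ or $L=c'\min(N\epsilon^2,K\epsilon)$, respectively, and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Truncate at $y=(N/L)^{1/r}$. If $y<y_0$, then $L/N\geq c'$ and the result follows from boundedness. So assume $y\geq y_0$. In one block, let $O=\{i:w_i\neq W_i\}$ be the set of removed rows, and put
\[
J=I(O\neq\emptyset),\qquad \Omega=\frac1n\sum_{i\in O}(\|V_i\|^2+e_i^2).
\]
The values $u_i$ of the removed rows do not enter this sum. We claim that
\begin{equation}\label{key}
|T-T'|\leq CJ(|\rho'|+\Gamma+\sqrt\Omega).
\end{equation}
This is clear if $J=0$. By boundedness, we may also assume that $\Gamma+\sqrt\Omega$ is below a small constant. Then $\Sigma'+D$ and all $\Sigma'+D+\delta_i$ lie in $\mathcal U$, and $|g|\leq|\rho'|+C\Gamma$ at these points. Apply Lemma \ref{l1}(c) to the original block and to each of its leave-one-out samples, with $I$ the rows outside $O$. Since $\|b_I\|\leq1$ and $A^I_{11},A^I_{22}\geq(n-1)/2$, we get
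\[
\max\big(|\hat\rho|,\max_i|\hat\rho_{-i}|\big)\leq|\rho'|+C\Gamma+C\sqrt\Omega .
\]
The leverages of the original block satisfy $h_i\leq2\|V_i\|^2/n$. This is at most $2\Omega$ for $i\in O$, and at most $2M^*+C/n$ for $i\notin O$. Also $1/n\leq\Omega$, because $\|V_i\|\geq1$ and $O\neq\emptyset$. Hence $\max_ih_i\leq C(\Gamma+\Omega)\leq1/2$, and Lemma \ref{l1}(b) gives $|T|\leq C(|\rho'|+\Gamma+\sqrt\Omega)$. Since $|T'|\leq|\rho'|+C\Gamma$, \eqref{key} follows.

We now average over the blocks. By \eqref{bin} and \eqref{trunc}, with probability at least $1-e^{-L}$ at most $(2B+1)L$ rows are removed in total. On this event, $\bar J\leq C\min(1,L/K)$. By H\"older's inequality, $\bar\Omega\leq C\hat B^{1/r}(L/N)^{1-1/r}$. The average of $J\sqrt\Omega$ is therefore at most $(\bar J\bar\Omega)^{1/2}\leq C\hat B^{1/(2r)}H(L)$. Using \eqref{key}, Lemma \ref{l2}(b) and $|\rho'-\rho|\leq Cy^{1-r}$, we obtain
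\begin{equation}\label{dec}
|\bar T-\rho|\leq|\bar T'-ET'|+C\,\overline{J\Gamma}
+C\{n^{-\beta}+y^{1-r}+\hat B^{1/(2r)}H(L)+\omega L/K\}.
\end{equation}

Since $\|M_1\|\leq2y$, Lemma \ref{l3} applies with $z=y$ and $\nu=Cy^{2-r_2}\geq2E\|M_1\|^2$. Moreover,
\[
E(J\Gamma)\leq(EJ\cdot E\Gamma^2)^{1/2}\leq(nBL/N)^{1/2}(2\nu/n)^{1/2}\leq C\sqrt{\nu L/N}.
\]
Apply Lemma \ref{l3}(a) to $T'-\rho'$ and to $J\Gamma$. With probability at least $1-4e^{-L}$, the first two terms of \eqref{dec} are at most
\[
C(\sqrt{\nu L/N}+yL/N)\leq C(\sqrt{L/N}+y^{1-r}).
\]
It remains to absorb $y^{1-r}$. If $n<y$, then $y^{1-r}\leq n^{-\beta}$. If $n\geq y$, then $\min(1,L/K)=\min(1,ny^{-r})\geq y^{1-r}$, and so $H(L)\geq y^{1-r}$.
\end{proof}

All lower bounds use the following model. A \emph{sign} is a random variable with values $\pm1$. Let the coordinates of $Z$ and a further variable $\varepsilon$ be independent signs of mean zero. Independently of them, let $S\geq0$ and $\xi_1,\ldots,\xi_p$ be random variables, with the $\xi_j$ conditionally independent given $S$. Set
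\begin{equation}\label{model}
Y=\varepsilon S,\qquad X_j=\varepsilon\xi_j .
\end{equation}
These variables are orthogonal to $V=(1,Z^T)^T$, so $\rho_j=E(S\xi_j)/(ES^2E\xi_j^2)^{1/2}$. In each construction, $ES^2\geq1$ and $E\xi_j^2\geq1$. The $2r$th moments of $S$ and $\xi_j$ are bounded uniformly in $N$, and for $r=\infty$ so are the variables themselves. Hence Condition \ref{c1} holds when $B$ is large enough.

\begin{proof}[Proof of Theorem \ref{t3}(a)]
For $r=\infty$, apply Theorem \ref{t1} with $\epsilon=\gamma/2$. Let $r<\infty$. Theorem \ref{t2} with $L=2\log p$, a union bound and $\hat B=O_P(1)$ give
\[
\max_{j\notin\M}\hat\omega_j=O_P(N^{-\tau^*})=o_P(\gamma).
\]
If $v_2>0$, apply Theorem \ref{t2} to $j\in\M$ with $L=\log|\M|+\log N$. This $L$ is $o(K)$, and is at most $2\log p$ for large $N$. We get $\hat\omega_j\geq\{1-o(1)\}\omega_j-o_P(\gamma)$ uniformly on $\M$. If $v_2=0$ and $|\M|=O(1)$, the same follows from \eqref{single} and \eqref{best}. Since $\omega_j\geq2\gamma$ on $\M$, the proof is complete.
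\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(b)]
Recall that $a=1-v_1$ and $m=1-v_2$, and note that $\tau^*<1/2$. We distinguish four cases.

\emph{Case 1: $\tau^*=\tau_1$.} Apply Theorem \ref{t4}, whose proof does not use the present theorem, to the rule that keeps the $\lceil\sqrt p\rceil$ largest utilities. The signal there is at least $c'N^{-\tau_1}$, so Condition \ref{c2} holds for large $N$. With probability tending to one the important feature is not kept, which proves the claim.

In the remaining cases we use \eqref{model} with $j_0=1$, $S\geq1$ and $ES^2\leq2$. We take $\xi_1$ to be a sign of mean $\mu=4cN^{-\tau}$, independent of $S$. Then $\mu/2\leq\omega_1\leq\mu$. The features $j\geq2$ will be unimportant and exchangeable. If $P(\hat\omega_2>\hat\omega_1)\to1$, Markov's inequality shows that at least half of them exceed $\hat\omega_1$ with probability tending to one. This is what we verify in Cases 2 and 3.

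\emph{Case 2: $\tau^*=\tau_2$ and $\beta=\beta_0$.} Let $S=1$. For $j\geq2$, let $\xi=\xi_j$ have mean zero and take as its values the two roots of $\xi^2=1+\lambda\xi$, where $\lambda\geq1$ is a constant. Then $E\xi^2=1$ and $E\xi^3=\lambda$. Let $(x,f_1,f_2,F)$ be the block mean of the bounded centered vector $\Xi=(\xi,V\varepsilon,V\varepsilon\xi,VV^T-I)$. Near the origin,
\[
\hat\rho=\frac{x-f_1^T(I+F)^{-1}f_2}{\{1-f_1^T(I+F)^{-1}f_1\}^{1/2}\{1+\lambda x-f_2^T(I+F)^{-1}f_2\}^{1/2}} .
\]
The homogeneous parts of degrees two to four of this function are
\[
Q_2=-\tfrac12\lambda x^2-f_1^Tf_2,\qquad Q_3=\tfrac38\lambda^2x^3+\tilde Q_3,\qquad Q_4=-\tfrac5{16}\lambda^3x^4+\tilde Q_4 ,
\]
where the coefficients of $\tilde Q_3$ are $O(\lambda)$ and those of $\tilde Q_4$ are $O(\lambda^2)$.

Expand to degree seven, with $\lambda$ fixed. By boundedness, the remainder is everywhere at most a constant times $\|(x,f_1,f_2,F)\|^8$. Its mean is $O(n^{-4})$ by \eqref{mom}. A moment of order $s$ of the block mean is a polynomial in $1/n$ with no power below $\lceil s/2\rceil$. Therefore
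\[
E\hat\rho=b_1n^{-1}+b_2n^{-2}+b_3n^{-3}+O(n^{-4}),\qquad b_1=EQ_2(\Xi),\quad b_2=EQ_3(\Xi)+EQ_4(\Xi^\circ),
\]
where $\Xi^\circ$ is centered Gaussian with the covariance of $\Xi$. This covariance does not depend on $\lambda$, and the third moments of $\Xi$ are $O(\lambda)$. Thus
\[
b_1=-\lambda/2,\qquad b_2=(\tfrac38-\tfrac{15}{16})\lambda^3+O(\lambda^2).
\]
Fix $\lambda=\lambda(q)$ so large that $b_2\neq0$. For SAPS, $ET\sim b_1/n$. For JDPS, the expansions at $n$ and $n-1$ give $ET=-b_2n^{-2}+O(n^{-3})$. Proposition \ref{pro} for bounded data gives $\var(\bar T)=O(1/N)$, and $N^{-1/2}=o(n^{-\beta})$. Hence $\hat\omega_2\geq c'n^{-\beta}$ with probability tending to one.

For the first feature, the local statistic has mean zero at $\mu=0$, because it is odd in $X_1$. The likelihood ratio of a block with respect to $\mu=0$ is $\prod_i(1+\mu\xi_{i1})$. Since $\tau>\beta_0m$, we have $n\mu^2\to0$. The Cauchy--Schwarz inequality gives
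\[
|E_\mu T|\leq(E_0T^2)^{1/2}\{(1+\mu^2)^n-1\}^{1/2}\leq C\mu .
\]
So $\hat\omega_1=O_P(\mu+N^{-1/2})=o_P(n^{-\beta})$.

\emph{Case 3: $\tau^*=\tau_2$ and $\beta=r-1<\beta_0$.} Put $t^2=n\log N$ and $\pi=t^{-2r}$. Let $S=t$ with probability $\pi$, and $S=1$ otherwise. For $j\geq2$, let $\xi_j=t$ when $S=t$. When $S=1$, let $\xi_j$ be a sign of mean $-\mu_0$, where
\[
\mu_0=\pi t^2/(1-\pi)=N^{-\tau^*+o(1)} .
\]
Then $\rho_j=0$. Replace every observation with $S=t$ by an independent draw from the conditional law given $S=1$. The expected number of changed blocks is at most $N\pi$. By boundedness, each $\bar T_j$ changes by $O_P(n\pi)=o_P(\mu_0)$. The new sample consists of independent copies of a bounded vector, with partial correlations $\mu$ and $-\mu_0$. By \eqref{single} with $r=\infty$, they are estimated with error $O_P(n^{-\beta_0}+N^{-1/2})=o_P(\mu_0)$. Thus $\hat\omega_2=\mu_0\{1+o_P(1)\}$ and $\hat\omega_1=o_P(\mu_0)$.

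\emph{Case 4: $\tau^*=\tau_3<\min(\tau_1,\tau_2)$.} Here $r<\infty$. Also $m>a/r$, since otherwise \eqref{tau3} would give $\tau_3\geq a(1-1/r)\geq(r-1)m\geq\tau_2$. Put
\[
\pi=N^{-a}/\log^2N,\qquad t=\pi^{-1/(2r)},\qquad l^*=2(n\pi+\log N).
\]
Then $t\to\infty$ and $t^2l^*=o(n)$. Let $S=t$ with probability $\pi$, and $S=1$ otherwise. Call a row \emph{large} if $S_i=t$. For $j\geq2$, let $\xi_j$ be symmetric and independent of $S$, with $|\xi_j|=N$ with probability $N^{-2r}$, and $|\xi_j|=1$ otherwise. By \eqref{single} and \eqref{best}, $\hat\omega_1=O_P(N^{-\tau'})$ for some $\tau'>\tau^*$.

Let $\mathcal F$ be generated by the observations of $(Z,\varepsilon,S)$. Let $l_k$ be the number of large rows in block $k$, and put $N_0=\sum_kl_k$. Let $\mathcal R\in\mathcal F$ be the event that $N\pi/2\leq N_0\leq2N\pi$, that $\max_kl_k\leq l^*$, and that in every block
\begin{equation}\label{reg}
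\Big\|\frac1n\sum_iV_iV_i^T-I\Big\|\leq n^{-1/4},\qquad \Big\|\frac1n\sum_iV_i\varepsilon_i\Big\|\leq n^{-1/4}.
\end{equation}
Chebyshev's inequality, \eqref{bin} and Hoeffding's inequality give $P(\mathcal R)\to1$. For $j\geq2$, let $E_j$ be the event on which:
\begin{itemize}
\item[(i)] $\xi_{ij}=N$ in all large rows, and $|\xi_{ij}|=1$ in all other rows;
\item[(ii)] in each block with exactly one large row $i$, $\hat\rho_{k,j,-i}\leq0$;
\item[(iii)] the sum of $T_{k,j}$ over the blocks with no large row is nonnegative.
\end{itemize}
Given $\mathcal F$ and (i), the statistics in (ii) and (iii) are independent and symmetric. Hence on $\mathcal R$,
\[
P(E_j\mid\mathcal F)\geq(N^{-2r}/2)^{N_0}(1-N^{-2r})^N2^{-N_0-1}\geq e^{-CN\pi\log N}=p^{-o(1)} .
\]
The $E_j$ are independent given $\mathcal F$. So with probability tending to one, at least $\sqrt p$ of them occur.

It remains to bound $\hat\omega_j$ from below on $\mathcal R\cap E_j$. Consider a block, or one of its leave-one-out samples, with $l\geq1$ large rows. Let $\mathcal Y$ and $\mathcal X$ be its data vectors, and let $\Pi$ be the projection onto its regressors. Uniformly over these samples,
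\[
\mathcal Y^T\mathcal X=ltN+O(n),\qquad\|\mathcal X\|^2=lN^2+O(n),\qquad\|\mathcal Y\|^2=n\{1+o(1)\}.
\]
By \eqref{reg}, $\|\sum_iV_iY_i\|=O(n^{3/4}+lt)=o(n)$, while $\|\sum_iV_iX_{ij}\|=O(lN)$. Thus $\|\Pi\mathcal Y\|=o(\sqrt n)$ and $\|\Pi\mathcal X\|=O(lN/\sqrt n)=o(\|\mathcal X\|)$. It follows that the partial correlation is $\{1+o(1)\}t\sqrt{l/n}$.

Together with (ii), this gives $\hat\rho_{-i}\leq\{1+o(1)\}\hat\rho$ for all $i$ in any block with $l_k\geq1$. In such a block, the leverages are $O(1/n)$ and $\max_i\hat e_i^2=O(t^2/n)=o(1)$. Lemma \ref{l1}(b) yields
\[
\sum_i(\hat\rho_{-i}-\hat\rho)\leq\{3/2+o(1)\}\hat\rho-\hat\rho+O(1/n)=\{1/2+o(1)\}\hat\rho .
\]
For both methods and large $N$, we therefore have $T_{k,j}\geq(t/3)\sqrt{l_k/n}$ in these blocks. By (iii), $\sqrt{l_k}\geq l_k/\sqrt{l^*}$ and \eqref{tau3},
\[
\hat\omega_j\geq\frac{tN_0}{3K\sqrt{nl^*}}\geq\frac{t\pi}6\sqrt{\frac n{l^*}}=N^{-\tau_3+o(1)} .
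\]
This exceeds $\hat\omega_1$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}(c)]
In \eqref{model}, take $S=1$, and put $R=N^3$. For $j\leq s$, let $\xi_j$ be uniform on $\{-R,R\}$ with probability $R^{-2r}$, and a sign of mean $1/2$ otherwise. Then $\omega_j\to1/2$. For $j>s$, let $\xi_j$ be a sign of mean zero. Condition on $\mathcal F$ and assume \eqref{reg} in every block, which holds with probability tending to one.

For $j\leq s$, let $E_j$ now be the event that $|\xi_{ij}|=R$ exactly in the first two rows of each block. Its probability is at least $R^{-4rK}/2$. On $E_j$, let $T^0$ be the local statistic after $X_j$ is set to zero in the other rows. In a block and in each leave-one-out sample, the modified feature has one or two nonzero entries, and its residual has norm at least $R/2$. The residual of $Y$ has entries $O(1)$ and norm of order $\sqrt n$. Hence all the modified partial correlations are $O(n^{-1/2})$, and they differ from the original ones by $O(\sqrt n/R)$. Thus $T-T^0=O(1/N)$, and $T^0=O(n^{-1/2})$ by Lemma \ref{l1}(b).

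Given $\mathcal F$ and $E_j$, the $K$ statistics $T^0$ are independent and symmetric. By Chebyshev's inequality, $\hat\omega_j\leq CN^{-1/2}<\gamma$ with conditional probability at least $1/2$. So, given $\mathcal F$, the important features are discarded independently, each with probability at least $\exp(-12rK\log N)/4$. Since $\log s\geq13rK\log N$, at least one is discarded with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
In \eqref{model}, let $\xi_j=S\zeta_j$, where the $\zeta_j$ are signs that are conditionally independent given $S$. Under $P_0$, they all have conditional mean zero. Under $P_j$, the conditional mean of $\zeta_j$ is changed to $\mu(S)$. Then $\M=\{j\}$ and $\omega_j=E\{S^2\mu(S)\}/ES^2$. On the space of all the latent variables,
\[
\Lambda_j=\frac{dP_j}{dP_0}=\prod_{i=1}^N\{1+\mu(S_i)\zeta_{ij}\},\qquad E_0\Lambda_j^2=\{1+E\mu(S)^2\}^N .
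\]
Put $\pi=\log p/(4N)$. If $r\geq2$, take $S=1$ and $\mu=\sqrt\pi$. If $r<2$, take $S=\pi^{-1/(2r)}$ with probability $\pi$ and $S=1$ otherwise, and let $\mu(S)=I(S>1)$. In both cases, $\omega_j\geq\pi^{1-1/r_2}/2$ and $E_0\Lambda_j^2\leq p^{1/4}$. By the Cauchy--Schwarz inequality,
\[
\frac1p\sum_jP_j(j\in\check\M)\leq\frac1p\sum_j\{p^{1/4}P_0(j\in\check\M)\}^{1/2}\leq(p^{-3/4}E_0|\check\M|)^{1/2}\leq\sqrt2\,p^{-1/8}.
\]
Some $P_j$ therefore has the required property.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t5}]
(a) Let $j\notin\M$ and $L=(1+\delta)\log p$, and use the notation of the proof of Theorem \ref{t2}. All estimates below are uniform in $j$. The assumptions give $\nu=O(1)$, $L/K\to0$ and $y^2L/N\to0$. They also show that $n^{-\beta}$, $y^{1-r}$ and $H(L)$ are $o(\sqrt\eta)$. So the last term of \eqref{dec} is $o_P(\sqrt\eta)$.

Put $r'=\min(r,4)>2$. By \eqref{mom}, $E\|D\|^{r'}\leq Cn^{-r'/2}$, and also $E(M^*)^{r'}\leq Cn^{1-r'}$. Since $\min(\|D\|^2,\|D\|^4)\leq\|D\|^{r'}$, the remainder in Lemma \ref{l2}(a) has second moment $o(1/n)$. At $\rho=0$ we have $\dot g(\Sigma)[WW^T]=eu$. As $\Sigma'\to\Sigma$ and $E\|W\|^4\leq C$, it follows that
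\[
n\,\var(T')\leq E\{\dot g(\Sigma')[w_1w_1^T]\}^2+o(1)\leq\sigma^2+o(1).
\]
Next, $EJ\leq BL/K\to0$. H\"older's inequality gives
\[
E(J\Gamma^2)\leq(E\Gamma^{r'})^{2/r'}(EJ)^{1-2/r'}=o(1/n),\qquad
E(J\Gamma)\leq\{EJ\cdot E(J\Gamma^2)\}^{1/2}=o(\sqrt\eta).
\]
Apply Lemma \ref{l3}(b) to $T'-\rho'$ with $\varsigma$ arbitrarily close to $\sigma$, and to $J\Gamma$ with $\varsigma$ arbitrarily small. Since $5pe^{-L}\to0$, \eqref{dec} gives
\[
\max_{j\notin\M}\hat\omega_j\leq\{\sqrt{1+\delta}+o_P(1)\}\sigma\sqrt{2\eta}.
\]
This is below $\gamma$ with probability tending to one. For $j\in\M$, Theorem \ref{t2} with $L=\log|\M|+\sqrt{\log p}$ gives $\hat\omega_j\geq\{1-o(1)\}\omega_j-o_P(\sqrt\eta)$ uniformly. This proves (a).

(b) Use the family $P_j$ from the proof of Theorem \ref{t4}. Let $S=\sigma$ with probability $\sigma^{-2}$ and $S=0$ otherwise. Let $\mu(S)=\omega I(S>0)$, where $\omega=(1-\delta)\sigma\sqrt{2\eta}$. The signal is then $\omega$, and $E(e^2u_l^2)=\sigma^2$ for all $l$. Under $P_j$, the variable $\log\Lambda_j$ has mean $\{(1-\delta)^2+o(1)\}\log p$ and variance $O(\log p)$. By Chebyshev's inequality,
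\[
\frac1p\sum_jP_j(\check\M=\{j\})\leq P_1(\Lambda_1>p^{1-\delta})+p^{-\delta}\sum_jP_0(\check\M=\{j\})\to0 .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t6}]
Consider $K\geq2$ independent and identically distributed variables in $[0,1]$, with mean $\mu$, sample mean $\bar U$ and unbiased sample variance $\hat s^2$. Theorem 4 of \citet{MP} states that, with probability at least $1-2e^{-L}$,
\[
\mu-\bar U\leq\hat s\sqrt{2L/K}+7L/\{3(K-1)\}.
\]
Apply this, after rescaling, to $\pm T_{k,j}$, which lie in an interval of length $2(2q+7)$. For $j\notin\M$ we have $|ET_{k,j}|\leq b$. Hence $P(j\in\hM_\alpha)\leq4e^{-L}=\alpha/p$, and the first assertion follows.

For $j\in\M$, Proposition \ref{pro} and \eqref{bin} give, with probability at least $1-e^{-2L}$,
\[
\hat s_j^2\leq\frac2K\sum_k(T_{k,j}-\rho_j)^2\leq C(n^{1-r_2}+L/K).
\]
By \eqref{amgm}, the threshold for feature $j$ is then at most $C(b+\sqrt{L/N}+L/K)$. By \eqref{bern}, the same bound holds for $|\hat\omega_j-\omega_j|$ with probability at least $1-2e^{-2L}$. Under the signal condition with a large enough constant, the probability of missing an important feature is thus at most $3pe^{-2L}\leq\alpha^2/p$.
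\end{proof}

\end{document}
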